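# Depth Sets the Tail: Differential Privacy of Neural Networks Trained without Gradient Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tail of the privacy loss when a fully connected ReLU network of depth $L$ is trained by Langevin diffusion without gradient clipping. The results concern the nonlinear network at any width. For $L\ge3$, the final model is $(\varepsilon,\delta)$-differentially private with optimal $\varepsilon\sim C\log^{L/2}(1/\delta)$, and we compute $C$ for every pair of neighboring datasets. Releasing the whole trajectory raises the exponent from $L/2$ to $L-1$. In both cases the KL divergence is finite, while every Rényi divergence of order above one is infinite. At depth two, each Rényi divergence between trajectories is finite up to an explicit critical time. Finally, we locate where the privacy benefit of depth under LeCun and Xavier initialization ends. As $\delta$ falls below an explicit threshold $e^{-r^*L}$, the optimal $\varepsilon$ jumps from exponentially small to exponentially large in $L$. The main tool is a two-sided bound showing that, far from the origin, the transition density is governed by the Gibbs weight at every positive time.

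## 1 Introduction

Differential privacy (DP) limits what a trained model reveals about one training record. DP-SGD [1] enforces it by clipping gradients. The privacy loss is then sub-Gaussian for every architecture, and $\varepsilon$ grows at most like $\sqrt{\log(1/\delta)}$.

Ye, Zhu, Liu, Shokri and Cevher [2] removed clipping in order to expose the role of the network. They bounded the *mean* of the privacy loss, which is the KL divergence. For linearized networks under LeCun or Xavier initialization, their bound decays exponentially with depth. They chose the mean because it can be controlled without clipping, and noted that higher moments would give DP. This suggests a question:

> *Without clipping, how heavy is the tail of the privacy loss, and does depth still help there?*

We answer it for their algorithm on the nonlinear network, with no smoothness or over-parameterization assumption. Table 1 summarizes the fixed-depth results, and our main findings are the following.

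- **Depth is the exponent of the tail.** Initialization changes only the coefficient. For $L\ge3$, no noise level or positive training time gives Rényi DP of any order above one.
- **Hiding the trajectory lowers the exponent**, from $L-1$ to $L/2$. This amplification needs neither convexity nor mixing.
- **The benefit of depth has a sharp boundary.** Under LeCun or Xavier initialization, depth helps exponentially for $\delta$ above $e^{-r^*L}$ and hurts exponentially below it (Theorem 5.1).

**Table 1.** Worst-case privacy without clipping. The depth-two critical time is for add/remove neighbors and equal initial variances.

| Release | Depth | Optimal $\varepsilon$ as $\delta\to0$ | Rényi divergence, $\alpha>1$ |
|---|---|---|---|
| Final model | $L\ge3$ | $\sim\frac{\sqrt{d\prod_l(\beta_l+2\sigma^2T)}}{n\sigma^2}\left(\frac2L\log\frac1\delta\right)^{L/2}$ | infinite |
| Trajectory | $L\ge3$ | $\Theta(\log^{L-1}\frac1\delta)$ | infinite |
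| Trajectory | $L=2$ | $\Theta(\log\frac1\delta)$ | finite for $T<T_\alpha$, infinite for $T>T_\alpha$ |

### 1.1 Related Works

***Privacy without clipping.*** The closest work is [2], whose bound for nonlinear networks assumes a relaxed smoothness condition. Şimşekli et al. [3] prove $(0,\delta)$-DP without clipping under regularity and contraction conditions on the gradients. Guarantees for random features [4] and deep regression [5] use clipped algorithms. To our knowledge, no earlier work identifies the growth of $\varepsilon(\delta)$ for an unclipped deep network.

***Privacy of the final iterate.*** Known amplification results use convexity [6, 7], or Hölder gradients on a bounded domain [8]. For general non-convex losses, DP-SGD may have no amplification [9]. Harel et al. [10] and Tsipory et al. [11] compare the law of regularized Langevin dynamics with its prior through the Gibbs weight. We compare two datasets pointwise, without weight decay. Sampling a Gibbs law is the exponential mechanism [12], and critical Rényi orders are known for some exact posteriors [13, 14].

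***Tails and heat kernels.*** The output of a Gaussian ReLU network has a Weibull tail of index $2/L$ [15], and its gradient norm behaves like a product of independent factors [16]. Confining superquadratic potentials give bounded heat kernels [17], and time-dependent Lyapunov functions are a known route to kernel estimates [18]. We adapt that route to a potential that is neither smooth nor confining. Confinement is replaced by Euler's identity, a standard tool for homogeneous networks [19].

## 2 Problem and Methodology

A dataset $\mathcal D$ has $n$ records $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $|x_i|\le\sqrt d$ and $y_i\in\{\pm1\}$. Here $|\cdot|$ is the Euclidean or Frobenius norm.

***Fully Connected Neural Networks.*** We use the single-output network of [2], with hidden width $m\ge1$, weights $w=(w^1,\dots,w^L)\in\mathbb R^N$ and $\phi(u)=\max(u,0)$:
$$f_w(x)=w^L\phi(w^{L-1}\cdots\phi(w^1x)),\qquad \mathcal L(w)=\frac1n\sum_i\ell(y_if_w(x_i)),\qquad \ell(u)=\log(1+e^{-u}).$$
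Gradients use $\phi'(0)=0$. Euler's identity gives $\langle w^l,\nabla_lf\rangle=f$, and convexity gives $u\ell'(u)\ge\ell(u)-\log2$. Hence, for each layer,
$$\langle w^l,\nabla_l\mathcal L(w)\rangle\ge\mathcal L(w)-\log2. \tag{1}$$
With $G(h)=\sum_l\prod_{j\ne l}h_j^2$, we also have
$$|f_w(x)|\le\sqrt d\prod_l|w^l|,\qquad |\nabla f_w(x)|^2\le d\,G(|w^1|,\dots,|w^L|)\le dL|w|^{2L-2}. \tag{2}$$

***Langevin Diffusion and Initialization.*** Training runs
$$dW_t=-\nabla\mathcal L(W_t)\,dt+\sqrt2\,\sigma\,dB_t,\qquad 0\le t\le T,$$
from independent $\mathcal N(0,\beta_l)$ entries in layer $l$, where $\beta_l>0$. Let $\gamma_t$ be the centered Gaussian density with variance $\beta_l+2\sigma^2t$ in layer $l$. Put
$$b_l=\beta_l+2\sigma^2T,\qquad Q(w)=\sum_l|w^l|^2/b_l,\qquad U=\mathcal L/\sigma^2.$$

### 2.1 Our objective and methodology

A neighbor $\mathcal D'$ of $\mathcal D$ replaces one record by $(x',y')$. Primes mark objects built from $\mathcal D'$. A record with input $0$ is *blank* and has no gradient. The pair is an *add/remove* pair if one of the two differing records is blank.

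**Definition 2.1 (Privacy profile).** For output laws $P,P'$, let
$$\varepsilon(\delta)=\inf\{\varepsilon\ge0:\ P(E)\le e^\varepsilon P'(E)+\delta\ \text{ for all }E\}.$$
Its suprema over ordered neighboring pairs are $\varepsilon_{\rm last}$ for the release of $W_T$, and $\varepsilon_{\rm path}$ for the release of $(W_t)_{t\le T}$. We write $\varepsilon^\pm_{\rm path}$ when only add/remove pairs are allowed.

The Rényi divergence is $D_\alpha=\frac1{\alpha-1}\log\mathbb E_P(dP/dP')^{\alpha-1}$. Throughout,
$$R=\sqrt{2\log(1/\delta)}.$$
Positive constants $c,C$ may depend on $L,m,d,n,\sigma,T$ and the $\beta_l$, but not on the records or on $\delta$. Sections 3 and 4 let $\delta\to0$ with everything else fixed. Section 5 lets $L\to\infty$.

## 3 Privacy of the Final Model

We first show that the transition density $p_t(u,w)$ equals the Gibbs weight $e^{-U(w)}$ up to Gaussian factors. Since $U$ can be of order $|w|^L$, these factors are of lower order when $L\ge3$.

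**Theorem 3.1 (Gibbs bounds at every time).** *Let $L\ge3$ and $t>0$. With constants that may depend on $t$, every dataset satisfies*
$$c\,e^{-C(|u|^2+|w|^2)}\le p_t(u,w)\,e^{U(w)}\le C\,e^{C\min(|u|^2,|w|^2)}. \tag{3}$$
*The density $p_T$ of $W_T$ satisfies*
$$c\,\gamma_T(w)\le p_T(w)\,e^{U(w)}\le C\,e^{C|w|^2}. \tag{4}$$

***Proof sketch.*** By (1), the gradient can barely push the weights outward, which gives the lower bounds. Where the loss is large, it pulls them strongly inward. So the process reaches a low-loss point quickly, with a failure probability small enough to offset the factor $e^U$. Appendix B.1 has the full proof.

For a neighboring pair, define
$$\rho(\mathcal D,\mathcal D')=\max\{-y'f_w(x'):\ Q(w)\le1,\ \ y_if_w(x_i)\ge0\text{ for all }(x_i,y_i)\in\mathcal D\}.$$
This measures how wrong a unit-size network can be on the new record while having no negative margin on $\mathcal D$.

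**Theorem 3.2 (Privacy profile of the final model).** *Let $L\ge3$. For every neighboring pair, the release of $W_T$ satisfies*
$$\varepsilon(\delta)=\frac{\rho(\mathcal D,\mathcal D')+o(1)}{n\sigma^2}\Big(2\log\frac1\delta\Big)^{L/2}.$$
*In the worst case,*
$$\varepsilon_{\rm last}(\delta)=\big(1+O(R^{-1})\big)\,\frac{\sqrt{d\prod_lb_l}}{n\sigma^2}\Big(\frac2L\log\frac1\delta\Big)^{L/2}. \tag{5}$$
*Both statements also hold if $W_0$ is released together with $W_T$. For any fixed finite set of checkpoints containing $T$, the worst-case profile is $\Theta(R^L)$.*

***Proof sketch.*** By (3), the privacy loss is $U'(W_T)-U(W_T)+O(R^2)$ outside an event of probability $\delta$. Events of probability $\delta$ reach the points with $Q\approx R^2$ at which $U$ is small, and essentially no others. See Appendix B.2.

**Corollary 3.3 (No Rényi privacy).** *Let $L\ge3$, $m\ge3$ and $x'\ne0$. Suppose that no record of $\mathcal D$ with label $y'$ has an input that is a positive multiple of $x'$. Then the laws of $W_T$ have $D_\alpha=\infty$ for all $\alpha>1$. In the worst case this holds at every width. The KL divergence is always finite.*

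Thus the restriction to KL privacy in [2] cannot be lifted to any higher Rényi order, even on ordinary datasets.

**Remark 3.4 (Noise and width).** If all $\beta_l=\beta$, the coefficient in (5) is proportional to $(\beta+2\sigma^2T)^{L/2}/\sigma^2$. It is minimized at $\sigma^2=\beta/((L-2)T)$, and further noise makes the tail heavier. Width enters the coefficient only through the $\beta_l$, so under LeCun or He initialization the coefficient *decreases* with width. The error terms, however, grow with the number of weights.

## 4 Privacy of the Training Trajectory

For an absolutely continuous $h:[0,T]\to\mathbb R^L$, set
$$I(h)=\sum_l\Big(\frac{h_l(0)^2}{\beta_l}+\frac1{2\sigma^2}\int_0^T\dot h_l^2\,dt\Big),\qquad K=\sup_{I(h)\le1}\int_0^TG(h(t))\,dt\in(0,\infty).$$

**Theorem 4.1 (Privacy profile of the trajectory).** *For $L\ge2$, we have $\varepsilon_{\rm path}(\delta)=\Theta(\log^{L-1}(1/\delta))$. For $L\ge3$,*
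$$\varepsilon^\pm_{\rm path}(\delta)=(1+o(1))\,\frac{dK}{4n^2\sigma^2}\Big(2\log\frac1\delta\Big)^{L-1}.$$

***Proof sketch.*** The layer norms are dominated by the norms of independent Brownian motions. A network with one active path attains the resulting bound. See Appendix C.

The trajectory leaks the integrated squared gradient, which has degree $2L-2$ in the weights. The final model leaks the loss, which has degree $L$. These degrees agree at depth two, where they also match the Gaussian cost of large weights. This balance produces a critical time.

**Theorem 4.2 (Critical time at depth two).** *Let $L=2$, $\beta_1=\beta_2=\beta$, $\kappa=\sqrt d/n$ and $a=\alpha-1>0$. Define*
$$T_\alpha=\int_0^{2\sigma^2/\beta}\frac{d\theta}{a\kappa^2+(a\kappa+\theta)^2}.$$
*The supremum of $D_\alpha$ between trajectories over add/remove pairs is finite if $T<T_\alpha$, and infinite if $T>T_\alpha$.*

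**Remark 4.3.** We have $T_\alpha<n/((\alpha-1)\sqrt d)$ for every $\sigma$ and $\beta$. No amount of noise keeps the divergence finite past that time.

## 5 Privacy under Increasing Depth

We now fix $m,d,n,\sigma,T,\beta_1,\beta_L$, take $\beta_l=\beta$ for $1<l<L$, and let $L\to\infty$. This covers all four initializations in [2]. Constants in this section do not depend on $L$.

Put $b=\beta+2\sigma^2T$ and $\chi=\sum_{j=1}^m\phi(g_j)^2$, with independent standard normal $g_j$. Define
$$\psi(s)=\mathbb E(b\chi)^s=\frac{(2b)^s}{2^m}\sum_{j=1}^m\binom mj\frac{\Gamma(s+j/2)}{\Gamma(j/2)},\qquad r^*=-\inf_{s>0}\log\psi(s).$$

**Theorem 5.1 (Boundary of the benefit of depth).** *Fix $r>0$ and let $\delta=e^{-rL}$. There is $c>0$ such that the following hold for all large $L$.*

1. *If $r>r^*$, then $\varepsilon_{\rm path}(\delta)\ge\varepsilon_{\rm last}(\delta)\ge e^{cL}$.*
2. *If $r<r^*$ and $b(m+5)\le2$, then $\varepsilon_{\rm last}(\delta)\le\varepsilon_{\rm path}(\delta)\le e^{-cL}$.*

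***Proof sketch.*** Under pure noise, the output or the gradient is of order one with probability about $e^{-r^*L}$. Outside this event, training has an exponentially small effect. Slightly rarer events give exponentially large outputs, and a single record of the opposite label all but forbids these. See Appendix D.

**Remark 5.2.** LeCun and Xavier initialization have $\beta=1/m$. The condition in part 2 then reads $2\sigma^2T\le(m-5)/(m(m+5))$. Also, $\psi(1)=mb/2$ is the per-layer factor in the KL bound of [2], with $\beta$ replaced by $b$. In this range, the benefit of depth predicted there holds for the nonlinear network in the DP sense, down to $\delta=e^{-r^*L}$ and no further.

## 6 Conclusion

Without clipping, depth sets the exponent of the privacy tail, and initialization sets its coefficient. Hiding the trajectory lowers the exponent from $L-1$ to $L/2$.

Our results are asymptotic and do not certify a numerical $\varepsilon$ at a practical $\delta$. They concern continuous time and networks without biases. We have not determined the critical Rényi order of the final model at depth two, nor whether part 2 of Theorem 5.1 holds when $b(m+5)>2$.

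## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] J. Ye, Z. Zhu, F. Liu, R. Shokri, V. Cevher. Initialization matters: Privacy-utility analysis of overparameterized neural networks. NeurIPS, 2023.

[3] U. Şimşekli, M. Gürbüzbalaban, S. Yıldırım, L. Zhu. Privacy of SGD under Gaussian or heavy-tailed noise: Guarantees without gradient clipping. arXiv:2403.02051.

[4] S. Bombari, M. Mondelli. Privacy for free in the overparameterized regime. arXiv:2410.14787.

[5] Y. Ge, J. Huang, S. Wu. Statistical and privacy guarantees for deep M-regression via stochastic gradient Langevin dynamics. arXiv:2611.07490.

[6] R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.

[7] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.

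[8] E. Chien, P. Li. Convergent privacy loss of noisy-SGD without convexity and smoothness. ICLR, 2025.

[9] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[10] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.

[11] M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.

[12] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[13] J. Geumlek, S. Song, K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. NeurIPS, 2017.

[14] R. Zhou, F. Liu. On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573.

[15] M. Vladimirova, J. Verbeek, P. Mesejo, J. Arbel. Understanding priors in Bayesian neural networks at the unit level. ICML, 2019.

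[16] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.

[17] E. B. Davies, B. Simon. Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians. J. Funct. Anal., 1984.

[18] C. Spina. Kernel estimates for a class of Kolmogorov semigroups. Arch. Math., 2008.

[19] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[20] S. Albeverio, Y. Kondratiev, M. Röckner. Strong Feller properties for distorted Brownian motion and applications to finite particle systems with singular interactions. Contemp. Math. 317, 2003.

[21] L. Saloff-Coste. Uniformly elliptic operators on Riemannian manifolds. J. Differential Geom., 1992.

[22] N. Ikeda, S. Watanabe. *Stochastic Differential Equations and Diffusion Processes*. North-Holland, 1989.

[23] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.

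[24] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

## A Standard facts and auxiliary lemmas

***Bounding the profile.*** We use three elementary facts.

- If $\log(dP/dP')\le\varepsilon$ with $P$-probability at least $1-\delta$, then $\varepsilon(\delta)\le\varepsilon$.
- By Markov's inequality, $\varepsilon(\delta)\le D_\alpha+\log(1/\delta)/(\alpha-1)$.
- If $P(E)\ge2\delta$, then
$$\varepsilon(\delta)\ge\log\frac{P(E)}{2P'(E)}\ge\log\frac{\delta}{P'(E)}. \tag{6}$$

***Likelihood ratio.*** The drift is locally bounded, so the diffusion exists and is unique in law up to explosion. Lemma A.1, applied up to exit times from balls, excludes explosion. Put $\Delta=\nabla\mathcal L'-\nabla\mathcal L$. Girsanov's theorem gives, under the path law $P$,
$$\Lambda_t:=\log\frac{dP}{dP'}\Big|_{\mathcal F_t}=M_t+\tfrac12\langle M\rangle_t,\qquad M_t=\frac1{\sqrt2\,\sigma}\int_0^t\Delta(W_s)\cdot dB_s. \tag{7}$$
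Taking means gives the KL identity of [2], with prefactor $1/(4\sigma^2)$ where [2] states $1/(2\sigma^2)$. By the exponential martingale inequality,
$$P(\langle M\rangle_T>V)\le\delta/2\quad\Longrightarrow\quad\varepsilon(\delta)\le V/2+\sqrt{2V\log(2/\delta)}. \tag{8}$$

***Heat kernel.*** Since $U$ is locally Lipschitz, the diffusion is symmetric with respect to $\mu(dw)=e^{-U(w)}dw$ [20]. Thus $p_t(u,w)=k_t(u,w)e^{-U(w)}$, where $k_t$ is continuous and symmetric. In each variable, $k_t$ is a weak solution of $\partial_tg=\sigma^2e^U\nabla\cdot(e^{-U}\nabla g)$.

We use Moser's Harnack inequality in its weighted form [21]. If $g\ge0$ is such a solution for $t>0$, and $U$ oscillates by at most $A$ on $B(v,2\varrho)$, then for $s\ge\varrho^2$,
$$\sup_{B(v,\varrho)}g(s,\cdot)\le C(N,\sigma,A)\inf_{B(v,\varrho)}g(s+\varrho^2,\cdot). \tag{9}$$

**Lemma A.1 (Layer norms).** *Let layer $l$ have $N_l$ weights, and put $N_l'=N_l+\lceil\sigma^{-2}\log2\rceil$. Let $\widetilde W^l$ be independent processes in $\mathbb R^{N_l'}$, each started from $\mathcal N(0,\beta_lI)$ and evolving as $\sqrt2\sigma$ times Brownian motion. For every dataset there is a coupling with $|W_t^l|\le|\widetilde W_t^l|$ for all $l$ and $t$.*

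*Proof.* By Itô's formula, $X_l=|W^l|^2$ satisfies
$$dX_l=\big(2\sigma^2N_l-2\langle W^l,\nabla_l\mathcal L\rangle\big)dt+2\sqrt2\,\sigma\sqrt{X_l}\,dB^{(l)}.$$
The $B^{(l)}$ are independent scalar Brownian motions by Lévy's characterization. By (1), the drift is at most $2\sigma^2N_l'$. The equation with this constant drift is that of $|\widetilde W^l|^2$, whose initial value can be coupled to exceed $X_l(0)$. The one-dimensional comparison theorem [22, Theorem VI.1.1] finishes the proof. ∎

Let $N'=\sum_lN_l'$ and $\bar b=\max_lb_l$. Gaussian concentration and Doob's inequality now give, for $u\ge0$,
$$P\Big(\sqrt{Q(W_T)}>\sqrt{N'}+u\Big)\le e^{-u^2/2},\qquad P\Big(\sup_{t\le T}|W_t|>\sqrt{\bar b}\,(2\sqrt{N'}+u)\Big)\le e^{-u^2/2}. \tag{10}$$

**Lemma A.2 (Gaussian test functions).** *Let $g_s$ be the centered Gaussian density with variance $c_l+2\sigma^2s$ in layer $l$, where $c_l>0$. Put $\nu=\log2/(2\sigma^2)$. For every starting point $u$,*
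$$\mathbb E_u\,g_0(W_t)\ge g_t(u)\prod_l\Big(\frac{c_l}{c_l+2\sigma^2t}\Big)^{\nu}.$$

*Proof.* We have $\partial_sg_s=\sigma^2\nabla\cdot\nabla g_s$. So the drift of $s\mapsto g_{t-s}(W_s)$ is
$$-\nabla\mathcal L\cdot\nabla g_{t-s}=g_{t-s}\sum_l\frac{\langle W^l,\nabla_l\mathcal L\rangle}{c_l+2\sigma^2(t-s)}\ge-g_{t-s}\sum_l\frac{\log2}{c_l+2\sigma^2(t-s)}.$$
The martingale part has a bounded integrand. Take expectations and integrate. ∎

## B Deferred proofs for Section 3

### B.1 Proof of Theorem 3.1

***A local upper bound.*** Fix $v$ and take $\varrho=\min(1,\sqrt{t/2})\,(1+|v|)^{1-L}$. By (2), $U$ oscillates by at most $C$ on $B(v,2\varrho)$. Since $\int k_s(\cdot,w)\,d\mu=1$, inequality (9) gives, for all $s\ge t/2$ and all $w$,
$$k_s(v,w)\le\frac C{\mu(B(v,\varrho))}\le Ce^{U(v)}(1+|v|)^{N(L-1)}. \tag{11}$$

***Removing the factor $e^U$.*** For $s<t/2$, put
$$V(v)=1+|v|^2,\qquad\lambda(s)=\frac1{\sigma^2(t/2-s)},\qquad Y_s=e^{\lambda(s)V(W_s)}.$$
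Then $\dot\lambda=\sigma^2\lambda^2$. Let $C_0=N/L+\sigma^{-2}\log2$. By Itô's formula and (1), the drift of $Y$ divided by $Y$ is
$$\dot\lambda V+\lambda\big(2\sigma^2N-2\langle W,\nabla\mathcal L\rangle\big)+4\sigma^2\lambda^2|W|^2\le2L\sigma^2\lambda\Big(\frac5{2L}\lambda V+C_0-U\Big).$$

Let $\tau$ be the first time at which $U(W_s)\le\frac56\lambda(s)V(W_s)+C_0$. Paths are continuous and $\lambda(s)\to\infty$, so $\tau<t/2$ almost surely. Since $L\ge3$, we have $5/(2L)\le5/6$, and the drift is nonpositive before $\tau$. Hence $\mathbb E_uY_\tau\le Y_0$.

At time $\tau$, inequality (11) and $\lambda\ge\lambda(0)>0$ give
$$k_{t-\tau}(W_\tau,w)\le CY_\tau^{5/6}(1+|W_\tau|)^{N(L-1)}\le CY_\tau.$$
The strong Markov property yields $k_t(u,w)\le CY_0\le Ce^{C|u|^2}$ for almost every $w$, and so for every $w$ by continuity. Symmetry gives the upper bound in (3). Integrating against $\gamma_0(u)\,du$ gives the upper bound in (4).

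***Lower bounds.*** Let $\mathcal B=B(0,\sqrt t/2)$. Apply Lemma A.2 at time $t/4$ with all $c_l=\eta\le1$:
$$P_u(W_{t/4}\in\mathcal B)+e^{-t/(8\eta)}\ge\mathbb E_ue^{-|W_{t/4}|^2/(2\eta)}\ge c\,\eta^{N/2+L\nu}e^{-|u|^2/(\sigma^2t)}.$$
Choose $1/\eta=C_1(1+|u|^2)$, with $C_1$ so large that $e^{-t/(8\eta)}$ is at most half the right side. Then $P_u(W_{t/4}\in\mathcal B)\ge ce^{-C|u|^2}$.

By (9), every $v\in\mathcal B$ satisfies
$$k_{t/2}(u,v)\ge c\,P_u(W_{t/4}\in\mathcal B)/\mu(\mathcal B).$$
Insert this and its counterpart for $w$ into $k_t(u,w)\ge\int_{\mathcal B}k_{t/2}(u,v)k_{t/2}(v,w)\,\mu(dv)$. Since $\mu(\mathcal B)\le C$, the lower bound in (3) follows.

Finally, symmetry, $U\ge0$ and Lemma A.2 give
$$p_T(w)e^{U(w)}=\mathbb E_w\big[\gamma_0(W_T)e^{U(W_T)}\big]\ge\mathbb E_w\gamma_0(W_T)\ge c\,\gamma_T(w).\qquad∎$$

### B.2 Proof of Theorem 3.2

By post-processing, it suffices to prove the upper bounds for $(W_0,W_T)$ and the lower bounds for $W_T$.

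***Upper bound.*** By (10), with probability at least $1-2\delta/3$,
$$\sqrt{Q(W_T)}\le R+C,\qquad\sup_t|W_t|\le CR.$$
By (4), the probability that $|W_T|\le CR$ and $U(W_T)>C_2R^2$ is at most $CR^Ne^{(C-C_2)R^2}$. This is below $\delta/3$ for large $C_2$. On the remaining event, (3) bounds the privacy loss by
$$U'(W_T)-U(W_T)+CR^2\le\frac{(-y'f_{W_T}(x'))_+}{n\sigma^2}+CR^2. \tag{12}$$
The point $v=W_T/(R+C)$ has $Q(v)\le1$. Since $U(W_T)\le C_2R^2$, it also has $y_if_v(x_i)\ge-CR^{2-L}$ for every record of $\mathcal D$. As $R^{2-L}\to0$, compactness gives $-y'f_v(x')\le\rho+o(1)$. Homogeneity of degree $L$ now gives the upper bound.

***Lower bound.*** Let $v$ attain $\rho$, and let $E$ be the ball of radius $R^{1-L}$ around $(R-1)v$. By (2), each output varies by at most $C$ on $E$. So on $E$,
$$U\le C,\qquad Q\le(R-1)^2+C,\qquad U'\ge\frac{\rho(R-1)^L}{n\sigma^2}-C.$$
For large $R$, (4) gives
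$$P(E)\ge cR^{-N(L-1)}e^{-(R-1)^2/2}\ge2\delta,\qquad P'(E)\le\exp\Big(-\frac{\rho(R-1)^L}{n\sigma^2}+CR^2\Big).$$
By (6), $\varepsilon(\delta)\ge\rho(R-1)^L/(n\sigma^2)-CR^2$.

***Worst case.*** By (2) and the AM–GM inequality, $Q(v)\le1$ implies
$$|f_v(x')|\le\rho_{\max}:=L^{-L/2}\sqrt{d\textstyle\prod_lb_l}.$$
So (12) is at most $\rho_{\max}(R+C)^L/(n\sigma^2)+CR^2$, uniformly over datasets.

For equality, let all labels in $\mathcal D$ be $+1$, and take $y'=-1$ and $|x'|=\sqrt d$. Use one neuron per layer, with the first aligned with $x'$, the later weights positive, and $|v^l|=\sqrt{b_l/L}$. Then $f_v\ge0$ everywhere and $f_v(x')=\rho_{\max}$. This proves (5).

For finitely many checkpoints, the privacy loss is a sum of logarithms of ratios of transition densities. By (2) and (3), each is $O(R^L)$ when $\sup_t|W_t|\le CR$. ∎

### B.3 Proof of Corollary 3.3

Choose $q\perp x'$ with $q\cdot x_i\ne0$ for every $x_i\notin\mathbb Rx'$. For large $A$, the function
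$$g(x)=\phi\big(\phi(x'\cdot x)-A\phi(q\cdot x)-A\phi(-q\cdot x)\big)$$
is positive at $x'$. It vanishes at every input of $\mathcal D$ that is not a positive multiple of $x'$. A network with $L,m\ge3$ computes $-y'g$, so $\rho>0$. In the worst case, $\rho=\rho_{\max}>0$ at every width.

A finite $D_\alpha$ would give $\varepsilon(\delta)=O(\log(1/\delta))$, which contradicts Theorem 3.2 because $L/2>1$. The KL divergence is finite by (2), (7) and (10). ∎

## C Deferred proofs for Section 4

Call $(\mathcal D,\mathcal D')$ the *test pair* if $\mathcal D$ is entirely blank and $\mathcal D'$ has one non-blank record $(x,-1)$, with $|x|=\sqrt d$. Under $P$, the weights are then a Gaussian process with marginals $\gamma_t$.

**Lemma C.1.** *Let $L\ge2$, and let $h:[0,T]\to(0,\infty)^L$ be $C^1$. Put*
$$J(h)=\frac d{4n^2\sigma^2}\int_0^TG(h)\,dt+\mathbf 1_{\{L=2\}}\frac{\sqrt d}{2n\sigma^2}\big[h_1h_2\big]_0^T.$$
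*For the test pair, as $S\to\infty$, there are events $E_S$ with $P(E_S)\ge e^{-S^2I(h)/2-o(S^2)}$ on which $\Lambda_T\ge(J(h)-o(1))S^{2L-2}$.*

*Proof.* Let $w_h(t)$ use only the first neuron of each layer. Its first-layer row is $h_1x^\top/\sqrt d$, and its later weights are $h_2,\dots,h_L$. Then
$$f_{w_h}(x)=\sqrt d\prod_lh_l>0,\qquad|\nabla f_{w_h}(x)|^2=d\,G(h).$$
The gradient is continuous at $w_h$. Indeed, the gates on the active path stay open nearby, and all other gates multiply terms that vanish at $w_h$.

Let $\widetilde P$ be $P$ translated by $Sw_h$. By the Cameron–Martin formula, $\log(d\widetilde P/dP)=S^2I(h)/2+O(S)$ in $\widetilde P$-probability. Under $\widetilde P$ we have $W/S\to w_h$ uniformly in time. Since $\Delta=\nabla f/(n(1+e^{-f}))$, it follows that $S^{1-L}\Delta(W_t)\to\nabla f_{w_h(t)}(x)/n$ uniformly.

For the test pair, (7) reads
$$\Lambda_T=\frac1{2\sigma^2}\int_0^T\Delta\cdot dW+\frac1{4\sigma^2}\int_0^T|\Delta|^2dt.$$
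Substitute $dW=S\dot w_h\,dt+\sqrt2\sigma\,d\widetilde B$. The stochastic integral is $O(S^{L-1})$ in probability. The term with $\dot w_h$ is $S^L\big([f_{w_h}(x)]_0^T/(2n\sigma^2)+o(1)\big)$, which contributes at leading order only when $L=2$. Thus $\Lambda_T/S^{2L-2}\to J(h)$ in $\widetilde P$-probability.

Take for $E_S$ an event of $\widetilde P$-probability at least $1/2$ on which both estimates hold. ∎

### C.1 Proof of Theorem 4.1

***Upper bound.*** Borell's inequality [23] states that a set of Gaussian measure at least $1/2$, enlarged by the Cameron–Martin ball of radius $u$, has measure at least $1-e^{-u^2/2}$. Apply it to the process $\widetilde W$ of Lemma A.1 and a ball in the supremum norm. With probability at least $1-\delta/2$,
$$|W_t^l|\le h_l(t)+C\quad\text{for all }l,t,\qquad\text{for some }h\ge0\text{ with }I(h)\le(R+C)^2.$$
Here $h_l$ is the norm of the $l$-th block of the Cameron–Martin shift. Taking norms does not increase the energy.

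For add/remove pairs, (2) gives $|\Delta|^2\le dG/n^2$. On the event above,
$$\langle M\rangle_T\le\frac{dK}{2n^2\sigma^2}R^{2L-2}+CR^{2L-3}.$$
For general neighbors the bound is at most four times larger. Now apply (8). Its square-root term is $O(R^L)$, which is of lower order when $L\ge3$.

***Lower bound.*** Use Lemma C.1 with $I(h)\le1$ and $S=(1-\eta)R$, for a fixed $\eta\in(0,1)$. For large $R$ we have $P(E_S)\ge2\delta$. So (6) gives $\varepsilon(\delta)\ge(J(h)-o(1))S^{2L-2}$.

For $L=2$, take $h$ constant. For $L\ge3$, positive $C^1$ paths approach the supremum $K$: take absolute values, smooth, add a small constant and rescale. Finally let $\eta\to0$. ∎

### C.2 Proof of Theorem 4.2

Let $\theta$ solve $\dot\theta=a\kappa^2+(a\kappa+\theta)^2$ with $\theta(0)=0$. It reaches $2\sigma^2/\beta$ at time $T_\alpha$.

***Before the critical time.*** By (2), $|\Delta(w)|\le\kappa|w|$. Define
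$$Y_t=\exp\Big(a\Lambda_t+\frac{\theta(T-t)|W_t|^2}{4\sigma^2}\Big).$$
Under $P$, its drift divided by $Y_t$ is
$$\frac1{4\sigma^2}\Big(a|\Delta|^2+|a\Delta+\theta W|^2-\dot\theta|W|^2+\theta\big(2\sigma^2N-2\langle W,\nabla\mathcal L\rangle\big)\Big),$$
with $\theta,\dot\theta$ evaluated at $T-t$. The first three terms have a nonpositive sum, and the last is at most $C$ by (1). Hence $\mathbb E_Pe^{a\Lambda_T}\le C\,\mathbb EY_0$. This is finite because $\theta(T)/(4\sigma^2)<1/(2\beta)$.

***After the critical time.*** The divergence is nondecreasing in $T$, so we may assume $2\sigma^2/\beta<\theta(T)<\infty$. Let $\dot v=(a\kappa+\theta(T-t))v$ with $v(0)=1$, and put $h_1=h_2=v/\sqrt2$. Differentiation gives
$$a\kappa^2v^2+2a\kappa v\dot v-\dot v^2=-\frac d{dt}\big[\theta(T-t)v^2\big].$$
Therefore
$$aJ(h)-\frac{I(h)}2=\frac{\theta(T)}{4\sigma^2}-\frac1{2\beta}>0.$$
By Lemma C.1, $\mathbb E_Pe^{a\Lambda_T}\ge e^{cS^2}$ for all large $S$. So the expectation is infinite. ∎

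## D Deferred proof for Section 5

Constants here do not depend on $L$. Note that $N,N'=O(L)$.

We use one identity, which is Lemma C.1 of [2] summed over rows. Let $A$ be an $m$-row matrix with independent $\mathcal N(0,b)$ entries, and let $z\ne0$ and $v$ be fixed vectors. Then
$$\big|\operatorname{diag}(\phi'(Az))Av\big|^2\overset{d}{=}b|v|^2\chi. \tag{13}$$
Indeed, negating a row flips its gate and preserves its squared product with $v$. If $z=0$, the left side is zero.

### D.1 Proof of Theorem 5.1, part 1

Take the test pair. By (13), under $P$,
$$f_{W_T}(x)\overset{d}{=}g\Big(d\,b_1b_L\chi_1\prod_{l=2}^{L-1}b\chi_l\Big)^{1/2},$$
where $g$ is standard normal, the $\chi_l$ are copies of $\chi$, and all are independent.

Apply Cramér's theorem [24, Corollary 2.2.19] to $\log(b\chi)$ conditioned on $\chi>0$. It gives
$$\frac1L\log P\Big(\prod_{l=2}^{L-1}b\chi_l\ge e^{2aL}\Big)\to-\sup_{s>0}\big(2as-\log\psi(s)\big).$$
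Since $\log\psi(s)/s\to\infty$, the supremum is finite and continuous in $a$. It equals $r^*$ at $a=0$. Fix $a>0$ for which it is less than $r$. By (10), for large $L$ the set
$$E=\{w:\ f_w(x)\ge e^{aL},\ |w|\le L^2\}$$
satisfies $P(W_T\in E)\ge2\delta$.

We now bound its probability under $P'$. Put $S=e^{aL/4}$. By (10), $\sup_t|W_t|\le S$ except with probability $e^{-cS^2}$. By Itô's formula and (1),
$$2L\sigma^2\int_0^TU'(W_t)\,dt\le|W_0|^2+CL+2\sqrt2\,\sigma\int_0^TW\cdot dB.$$
On the previous event, the last term is at most $S^2$ except with probability $e^{-cS^2}$. Outside these exceptions, at least half of the times $s\in[T/2,T]$ have $U'(W_s)\le C_1S^2$. Averaging over $s$ gives
$$P'(W_T\in E)\le2e^{-cS^2}+2\sup_{s\in[T/2,T]}\mathbb E'\big[\varphi_s(W_s);\ \sup_{t\le s}|W_t|\le S\big], \tag{14}$$
where $\varphi_s(v)=\mathbf 1_{\{U'(v)\le C_1S^2\}}P_v'(W_{T-s}\in E)$.

We have $0\le\varphi_s\le1$, and $\mu'$ is invariant. Also $U'\ge e^{aL}/(n\sigma^2)$ on $E$. Therefore
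$$\|\varphi_s\|_{L^2(dw)}^2\le e^{C_1S^2}\mu'(E)\le\exp\Big(C_1S^2-\frac{e^{aL}}{n\sigma^2}+CL\log L\Big).$$

In the ball of radius $S$, the drift is at most $H=\sqrt{dL}\,S^{L-1}$. Set it to zero outside the ball, and compare with pure noise on $[s-\tau,s]$, where $\tau=\sigma^2/H^2$. The Girsanov density has second moment at most $2$. By Cauchy–Schwarz, the expectation in (14) is at most
$$\sqrt2\,(4\pi\sigma^2\tau)^{-N/4}\|\varphi_s\|_{L^2(dw)}\le e^{CL^3}\|\varphi_s\|_{L^2(dw)}.$$
Since $S^2=e^{aL/2}$, we obtain $P'(W_T\in E)\le3e^{-cS^2}$ for large $L$. By (6),
$$\varepsilon_{\rm last}(\delta)\ge c\,e^{aL/2}-rL-\log3.\qquad∎$$

### D.2 Proof of Theorem 5.1, part 2

We have $\mathbb E\chi=m/2$ and $\mathbb E\chi^2=m(m+5)/4$. So the hypothesis says $\psi(2)\le\psi(1)$. By log-convexity, $\psi(s)=e^{-r^*}$ for some $s\ge1$.

Let $z_l$ be the activations of layer $l$, with $z_0=x$. For $l<L$,
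$$|\nabla_lf|^2\le|z_{l-1}|^2\sum_{j=1}^m(\partial f/\partial z_{l,j})^2,\qquad\text{and}\qquad|\nabla_Lf|^2=|z_{L-1}|^2.$$
Under $\gamma_t$ with $t\le T$, apply (13) layer by layer. Apply it first to the activations, and then to the forward image of the $j$-th basis vector of layer $l$. Each interior layer other than $l$ contributes at most $\psi(s)$ to the moment of order $2s$. Hence
$$\mathbb E_{\gamma_t}|\nabla f(x)|^{2s}\le CL^se^{-r^*L}\qquad\text{for all }|x|\le\sqrt d.$$

Fix any neighboring pair, and let $P_0$ be the path law with no drift. Let $A_t$ be the sum of $\int_0^t|\nabla f_{W_u}(x)|^2du$ over the $n$ inputs of $\mathcal D$ and the input $x'$. Choose $a>0$ with $r^*-sa>r$, and let $\tau$ be the first time at which $A_t=e^{-aL}$. Since $s\ge1$, Jensen's and Markov's inequalities give
$$P_0(\tau\le T)\le CL^se^{-(r^*-sa)L}.$$

Up to time $\tau$ we have $\int|\nabla\mathcal L|^2dt\le e^{-aL}$. So the density $Z$ of $P$ with respect to $P_0$ on $\mathcal F_{\tau\wedge T}$ satisfies $\mathbb E_0Z^L\le\exp(L^2e^{-aL}/(4\sigma^2))$. By Hölder's inequality, for large $L$,
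$$P(\tau\le T)\le2P_0(\tau\le T)^{1-1/L}\le\delta/2.$$
On $\{\tau>T\}$ we have $\langle M\rangle_T\le Ce^{-aL}$. By (8), $\varepsilon_{\rm path}(\delta)\le C\sqrt L\,e^{-aL/2}$. ∎
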